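# Global Convergence of Rayleigh Quotient Iteration with a Preconditioned Right Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

When Rayleigh quotient iteration for a real symmetric matrix $A$ is combined with a positive definite preconditioner $P$, Simoncini and Eldén proposed solving $(A-\varrho(x)I)y=Px$ in place of $(A-\varrho(x)I)y=x$. Berns-Müller, Graham and Spence proved local quadratic convergence and observed that the domain of convergence to a given eigenvector can shrink. We ask whether the iteration still converges to some eigenvector from almost every starting vector, as the unmodified iteration does by the theorem of Parlett and Kahan. For exact solves we prove that it does whenever $P$ is spectrally equivalent, with condition number at most $3$, to a positive definite linear combination of $A$ and $I$. This condition involves neither the dimension nor the eigenvalue gaps. Under the same condition, with inexact solves stopped by a test that asymptotically becomes a fixed tolerance test at a simple eigenvalue, every sequence of iterates either converges to an eigenspace or approaches an explicit family of two-cycles. Some condition on $P$ is needed: every $A$ with at least three distinct eigenvalues has an open set of preconditioners for which the exact iteration has an attracting cycle of period three. For arbitrary $P$ we also find the sharp level of the Rayleigh quotient below which convergence to a simple smallest eigenvalue is guaranteed, whatever number $k\ge2$ of preconditioned MINRES steps is used in each solve.

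**AMS subject classification:** Primary 65F15, Secondary 65F10, 37N30

**Keywords:** Rayleigh quotient iteration, global convergence, preconditioning, MINRES

## 1 Introduction

This paper is concerned with the global behaviour of a preconditioned method for the eigenvalue problem

$$Av=\lambda v, \tag{1}$$

where $A$ is a real symmetric $n\times n$ matrix. A step of Rayleigh quotient iteration solves

$$(A-\varrho(x)I)\,y=x,\qquad \varrho(x)=x^TAx/x^Tx, \tag{2}$$

and normalises $y$. For large matrices (2) is solved by a Krylov method with a symmetric positive definite preconditioner $P$. It was proposed in [15] that one should then solve instead

$$(A-\varrho(x)I)\,y=Px. \tag{3}$$

After preconditioning, the right hand side of (3) is an approximate eigenvector of the system matrix, which makes the inner iteration cheaper.

The analysis in [3] explains this saving and proves that (3) converges locally and quadratically with a fixed inner tolerance. It also shows, in Example 2.4, that the modification can substantially reduce the domain of convergence to the wanted eigenvector, even with exact solves. We ask what happens to the starting vectors that are lost. Do they converge to other eigenvectors, or can (3) fail to converge at all on a set of positive measure?

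For (2) with exact solves the answer is classical. The eigenvalue residuals never increase, and the iterates either converge to an eigenvector or approach an alternation between the two bisectors of a pair of eigenvectors [12], [11, §4.9]. The second case occurs only on a set of measure zero [1]. For nonsymmetric matrices there can be open sets of starting vectors without convergence [2]. Inexact solves destroy the monotonicity of the residuals, and bounds on their growth in one step are given in [15] and [7]. Convergence of inexact Rayleigh quotient iteration to the smallest eigenvalue is analysed in [9] under a condition on the inner tolerance. Later work on preconditioned solves, such as [5, 6, 16], concerns local convergence and inner iteration counts. In particular, the tuning of [5] obtains the benefit of (3) by changing the preconditioner and keeping the right hand side. We know of no global convergence theorem for (3), apart from the special choices of $P$ for which it reduces to the classical iteration.

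In Section 2 we prove such a theorem, assuming that $P^{-1}S$ has spectral condition number at most $3$ for some positive definite $S=a_1A+a_0I$. The main step is to find a decreasing quantity that can take the place of the residual norm (Lemma 2.1). It gives the Parlett–Kahan alternative for exact solves and for inexact solves satisfying the test (5) below (Theorem 2.1). For exact solves we then obtain convergence from almost every starting vector (Theorem 2.2). In Section 3 we allow any $P$ and any number $k\ge2$ of MINRES steps, and determine the largest open sublevel set of $\varrho$ on which convergence to a simple smallest eigenvalue is guaranteed. In Section 4 we show that Theorem 2.2 is false for general $P$, for every matrix with at least three distinct eigenvalues.

Exact arithmetic is assumed throughout. We do not claim that the constant $3$ or the tolerance in (5) is optimal, and the almost everywhere statement is proved for exact solves only.

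## 2 Global Convergence

### 2.1 Preliminaries

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, and assume that they are not all equal. Write $P=P_1P_1^T$ and $\|x\|_P=(x^TPx)^{1/2}$. The method under study is Algorithm 2 of [3], with the inner stopping condition left open.

> **Algorithm 1: Rayleigh Quotient Iteration with Right Hand Side $Px$**
>
> Given $x^{(0)}$ with $\|x^{(0)}\|_P=1$. For $i=0,1,2,\dots$
>
> (1) Set $\rho_i=\varrho(x^{(i)})$, and terminate if $\rho_i$ is an eigenvalue of $A$
>
> (2) Find an approximate solution $y^{(i)}\ne0$ of $(A-\rho_iI)y=Px^{(i)}$
>
> (3) Set $x^{(i+1)}=y^{(i)}/\|y^{(i)}\|_P$

In this section we assume that there are real numbers $a_0,a_1$ such that, as quadratic forms,

$$\tfrac12P\;\le\;S:=a_1A+a_0I\;\le\;\tfrac32P. \tag{4}$$

Since $S$ may be rescaled, this is the condition stated in the introduction. We also assume that the inner solves satisfy

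$$\|Px^{(i)}-(A-\rho_iI)y^{(i)}\|_{P^{-1}}\le\tau\,|c_i|,\qquad c_i:={x^{(i)}}^TPx^{(i+1)},\qquad \tau\le10^{-3}. \tag{5}$$

The left hand side is the relative residual minimised by preconditioned MINRES, and an exact solve always satisfies (5). If the iterates approach the eigenvector of a simple eigenvalue then $|c_i|\to1$, so (5) becomes a fixed tolerance test.

**Example 2.1** *Let $A$ be positive definite. Then (4) holds if $\|I-P^{-1}A\|_A\le\frac12$, that is, if the stationary iteration defined by $P$ at least halves the error in the energy norm. It also holds, with $S=\frac34A$, for an incomplete Cholesky factorisation $A=P+E$ with $\|E\|\le\lambda_1/2$.*

We first put the iteration into a normal form. Set

$$z_i=P_1^Tx^{(i)},\qquad M=P_1^{-1}SP_1^{-T},\qquad K=P_1^{-1}(a_0A-a_1I)P_1^{-T},\qquad \theta(z)=\frac{z^TKz}{z^TMz}.$$

Then $\|z_i\|=1$ and $\|M-I\|\le\frac12$. With $\theta_i=\theta(z_i)$, direct calculation gives

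$$\theta_i=\frac{a_0\rho_i-a_1}{a_1\rho_i+a_0},\qquad B_i:=K-\theta_iM=\frac{a_0^2+a_1^2}{a_1\rho_i+a_0}\;P_1^{-1}(A-\rho_iI)P_1^{-T}. \tag{6}$$

The function $a_1\rho+a_0$ is positive on $[\lambda_1,\lambda_n]$. Hence the scalar factor in (6) lies between positive constants, and $\rho\mapsto\theta$ is a homeomorphism on this interval.

Split the transformed inner residual into components parallel and orthogonal to $z_i$. By (5) and (6),

$$B_iz_{i+1}=\alpha_i(z_i+f_i),\qquad \alpha_i>0,\qquad f_i\perp z_i,\qquad \|f_i\|\le0.0011\,|c_i|, \tag{7}$$

where $c_i=z_i^Tz_{i+1}$, and $f_i=0$ for an exact solve. The eigenvalue residual $r_i:=B_iz_i$ satisfies $r_i^Tz_i=0$ and $r_i^Tz_{i+1}=\alpha_i$. In particular $z_{i+1}\ne\pm z_i$, so $s_i:=(1-c_i^2)^{1/2}>0$.

Define unit vectors $w_i\perp z_i$ and $u_i\perp z_{i+1}$ by the orthogonal splittings

$$z_{i+1}=c_iz_i+s_iw_i,\qquad z_i=c_iz_{i+1}+s_iu_i, \tag{8}$$

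and put

$$t_i=|c_i|/s_i,\qquad \beta_i=r_i^Tw_i=\alpha_i/s_i,\qquad \chi_i=u_i^Tw_{i+1}.$$

### 2.2 A Decreasing Quantity

If $M=I$ and the solves are exact, then (7) is classical Rayleigh quotient iteration for $K$, and $\|r_{i+1}\|=s_i\alpha_i\le s_i^2\|r_i\|$. For $M\ne I$ the residual $r_{i+1}$ acquires a term of first order in $c_i$, see (12) below, which the factor $s_i^2=1-c_i^2$ cannot absorb. However, a small nonzero $|c_i|$ tends to grow at the next step. We set this growth against the possible increase of the residual by introducing

$$V_i:=\frac{\|r_i\|+\beta_i}{1+\frac38t_i}. \tag{9}$$

**Lemma 2.1** *Assume (4) and (5). Whenever $z_{i+2}$ is defined,*

$$V_i\;\ge\;\Big(1+\frac{|c_i|+1-\chi_i}{500}\Big)V_{i+1}. \tag{10}$$

**Proof:** Take $i=0$ and omit the subscript $0$ from $c,s,u,f,\alpha,\beta,\chi$. Write

$$w=w_1,\qquad d=|c|,\qquad \omega=1/\sqrt3,\qquad p=s+\tfrac38d\le\sqrt{73/64}<1.07.$$

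We have $w_0=sz_1-cu$ and $r_0=\beta(w_0+g)$, where $g$ is orthogonal to $z_0$ and $z_1$, and hence to $u$. Thus $V_0=\alpha(1+\sqrt{1+\|g\|^2})/p$, and $V_1/V_0=X/Y$ with

$$X=\frac{p(\|r_1\|+\beta_1)}{\alpha},\qquad Y=\big(1+\sqrt{1+\|g\|^2}\big)\big(1+\tfrac38t_1\big)\ge1+\sqrt{1+\|g\|^2}+\tfrac34t_1 .$$

*Step 1: an upper bound for $X$.* Put $\hat M=M/(z_1^TMz_1)$, so that $\|\hat M\|\le3$ and $\hat Mz_1=z_1+h$ with $h\perp z_1$. Since $\|Mz_1-z_1\|\le\frac12$, the angle between $z_1$ and $Mz_1$ is at most $\pi/6$, and so $\|h\|\le\omega$. From $z_1^TB_1z_1=0$ and (7),

$$B_0-B_1=(\theta_1-\theta_0)M=\alpha(c+z_1^Tf)\hat M. \tag{11}$$

Applying this to $z_1$ gives

$$r_1=\alpha(su-ch+f'),\qquad \|f'\|\le\sqrt{1+\omega^2}\,\|f\|\le0.0013\,d, \tag{12}$$

where $f'=f-(z_1^Tf)(z_1+h)$. Now $\beta_1=r_1^Tw$ and $h^Tw=w^T\hat Mz_1$. Hence

$$X\le p\big((1+\chi)s+\omega d-c\,w^T\hat Mz_1\big)+0.003\,d,\qquad |w^T\hat Mz_1|\le\omega. \tag{13}$$

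In particular $X\le3$. Since $V_0/V_1=1+(Y-X)/X$, it is enough to prove that

$$Y-X\ge0.006\,(d+1-\chi). \tag{14}$$

*Step 2: the case $\chi\le\frac12$.* For plane vectors $a,b$ the maximum of $(a^Te)(b^Te)$ over unit vectors $e$ is $\frac12(a^Tb+\|a\|\|b\|)$. Therefore

$$\big(s+\tfrac38d\big)\big(\tfrac32s+2\omega d\big)\le\tfrac12\Big(\tfrac32+\tfrac34\omega+\sqrt{\tfrac{73}{64}\cdot\tfrac{43}{12}}\Big)<1.978 .$$

So $X\le1.981$ by (13). As $Y\ge2$ and $d+1-\chi\le3$, (14) follows. From now on let $\chi\ge\frac12$.

*Step 3: a lower bound for $Y$.* We evaluate $w^TB_1u$ in two ways. By (7) and (8),

$$sB_0u=r_0-c\alpha(z_0+f)=\beta\big(w_0+g-cs(z_0+f)\big).$$

Using $w^Tw_0=-c\chi$, $w^Tz_0=s\chi$ and (11), we obtain

$$-\frac s\beta\,w^TB_1u=c\big[(1+s^2)\chi+s^2w^T\hat Mu\big]-g^Tw+\delta, \tag{15}$$

where $\delta=cs\,f^Tw+s^2(z_1^Tf)\,w^T\hat Mu$ satisfies $|\delta|\le3.5\|f\|\le0.004\,d$.

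On the other hand, take the inner product of $B_1(c_1z_1+s_1w)=\alpha_1(z_1+f_1)$ with $u$. This gives

$$u^TB_1w=-\frac{c_1}{s_1}\,u^Tr_1+\beta_1u^Tf_1,\qquad\text{so}\qquad |u^TB_1w|\le1.0011\,t_1\|r_1\|.$$

Furthermore

$$s^2(s+\omega d)\le(1-d^2)\big(1-\tfrac12d^2+\omega d\big)\le\exp\big(\omega d-\tfrac32d^2\big)\le e^{1/18}<1.0572,$$

so (12) gives $s\|r_1\|/\beta=s^2\|r_1\|/\alpha\le1.0585$. The left hand side of (15) therefore has modulus at most $1.06\,t_1$.

Multiply (15) by $0.7\operatorname{sign}(c)$, with the convention $\operatorname{sign}(0)=1$. Since $0.7\cdot1.06<\frac34$ and $|g^Tw|\le\|g\|\sqrt{1-\chi^2}$, we find

$$\tfrac34t_1\ge0.7\,d\big[(1+s^2)\chi+s^2w^T\hat Mu\big]-0.7\|g\|\sqrt{1-\chi^2}-0.003\,d .$$

By the Cauchy–Schwarz inequality and the concavity of the square root,

$$\sqrt{1+\|g\|^2}-0.7\|g\|\sqrt{1-\chi^2}\ge\sqrt{0.51+0.49\chi^2}\ge0.51+0.49\chi .$$

This eliminates $g$ and leaves

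$$Y\ge2-0.49(1-\chi)+0.7\,d\big[(1+s^2)\chi+s^2w^T\hat Mu\big]-0.003\,d. \tag{16}$$

*Step 4: elimination of $M$.* When (16) is subtracted from (13), the terms containing $\hat M$ combine to $-d\,w^T\hat Mq$, where $q=\operatorname{sign}(c)\,p\,z_1+0.7s^2u$. Since $\|M-I\|\le\frac12$, we have $w^TMq\ge0.7s^2\chi-\frac12\|q\|$ and $z_1^TMz_1\ge\frac12$. So

$$-w^T\hat Mq\le\big(\|q\|-1.4s^2\chi\big)_+ ,$$

where $(\cdot)_+$ denotes the positive part. Also $\|q\|\le(\frac{73}{64}+0.49s^4)^{1/2}\le1.07d^2+1.28s^2$, because the middle expression is convex in $s^2\in[0,1]$. Hence $X-Y\le F(\chi)+0.006\,d$, where

$$F(\chi)=p\big((1+\chi)s+\omega d\big)-2+0.49(1-\chi)-0.7d(1+s^2)\chi+d\big(1.07d^2+1.28s^2-1.4s^2\chi\big)_+ .$$

*Step 5: two polynomial inequalities.* The function $F$ is convex, so we examine $\chi=1$ and $\chi=\frac12$. Using $s^2=1-d^2$ and $sd\le d$,

$$F(1)\le(1.328d-1.783d^2)-(1.4d-0.7d^3)+1.07d^3\le-0.07\,d .$$

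Using $sd\le d-\frac12d^3$,

$$F(\tfrac12)\le-0.255+1.14sd-0.12d-1.28d^2+0.84d^3\le-0.255+1.02d-1.28d^2+0.27d^3 .$$

The last cubic is concave on $[0,1]$. At $d=0.47$ its value is below $-0.030$ and its slope has modulus below $0.005$. Hence $F(\frac12)\le-0.02$.

By convexity $F(\chi)\le-0.02\,Z$ on $[\frac12,1]$, where $Z=(2\chi-1)d+2(1-\chi)$. Since $Z\ge d$ and $Z\ge2(1-\chi)$, we conclude that

$$Y-X\ge0.014\,Z\ge0.009\,(d+1-\chi).$$

This proves (14). $\square$

### 2.3 Convergence Theory

Suppose that, for some $\sigma$ and some $\mu>0$, both $\mu$ and $-\mu$ are eigenvalues of $P^{-1}(A-\sigma I)$. Let $v_+$ and $v_-$ be corresponding eigenvectors of unit $P$-norm. We call

$$\big((v_++v_-)/\sqrt2,\ (v_+-v_-)/\sqrt2\big)$$

a *bisector pair at $\sigma$*. Both vectors have Rayleigh quotient $\sigma$, and if $\sigma$ is not an eigenvalue of $A$ then an exact step of Algorithm 1 interchanges them. For $P=I$ these are the exceptional pairs of Parlett and Kahan.

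Each ordered eigenvalue of $P^{-1}(A-\sigma I)$ is a strictly decreasing function of $\sigma$, so the sum of any two of them vanishes at most once. Hence only finitely many $(\sigma,\mu)$ occur.

**Theorem 2.1** *Let $A$ be real symmetric, and assume (4) and (5). If Algorithm 1 does not terminate, then $\rho_i$ converges to a limit $\sigma$, and one of the following holds.*

*(a) (Convergence) $\sigma$ is an eigenvalue of $A$, and the angle between $x^{(i)}$ and its eigenspace tends to zero. If the eigenvalue is simple, the convergence is at least quadratic.*

*(b) (Alternation) $x^{(i+2)}-x^{(i)}\to0$, and every limit point of $(x^{(i)},x^{(i+1)})$ is a bisector pair at $\sigma$, with the same $\mu$ for all limit points.*

**Proof:** By Lemma 2.1, $V_i$ decreases to a limit $V\ge0$. The formula for $V_0$ in the proof of the lemma, together with (11) and (12), gives

$$\alpha_i\le V_i,\qquad \|r_{i+1}\|\le2\alpha_i,\qquad |\theta_{i+1}-\theta_i|\le3\alpha_i|c_i|. \tag{17}$$

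Suppose that $V=0$. By (17) and (6), $(A-\rho_iI)x^{(i)}\to0$ and $\rho_{i+1}-\rho_i\to0$. As the spectrum is finite, $\rho_i$ tends to a single eigenvalue $\sigma$, and $x^{(i)}$ approaches its eigenspace.

If this eigenvalue is simple, let $v$ be its eigenvector and put $\epsilon_i=\sin\angle(z_i,P_1^Tv)$. Then $\rho_i-\sigma=O(\epsilon_i^2)$. So $B_i$ has one eigenvalue of size $O(\epsilon_i^2)$, whose eigenvector makes an angle $O(\epsilon_i^2)$ with $P_1^Tv$, and its other eigenvalues stay away from zero. For large $i$ the component of $z_i+f_i$ along that eigenvector has modulus at least $\frac12$. Thus (7) gives $\epsilon_{i+1}=O(\epsilon_i^2)$, as in [3, Theorem 2.3].

Suppose that $V>0$. Then (10) implies

$$\sum_i\big(|c_i|+1-\chi_i\big)<\infty .$$

By (17), $\theta_i$ converges to some $\bar\theta$, and so $\rho_i$ converges. Since $\|u_i-w_{i+1}\|^2=2(1-\chi_i)$, the splittings (8) show that $z_{i+2}-z_i\to0$. By (12), both $\|r_{i+1}\|/\alpha_i$ and $\beta_{i+1}/\alpha_i$ tend to $1$, so $\alpha_i\to\bar\alpha:=V/2$.

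Put $B=K-\bar\theta M$. Passing to the limit in (7) at steps $i$ and $i+1$, we see that every limit point of $(z_i,z_{i+1})$ belongs to

$$\mathcal C=\{(e,e'):\ e,e'\text{ orthonormal},\ Be'=\bar\alpha e,\ Be=\bar\alpha e'\}. \tag{18}$$

The vectors $e\pm e'$ are eigenvectors of $B$ for $\pm\bar\alpha$. In view of (6) this is (b). $\square$

We now show that alternation is exceptional. The proof is an invariant cone argument of the kind used for centre-stable manifolds [14]. We give it directly because $\sigma$ may be an eigenvalue of $A$ in case (b), and the iteration map is then undefined at the limit points.

**Theorem 2.2** *Let $A$ be real symmetric, assume (4), and let the solves be exact. Then for almost every $x^{(0)}$ Algorithm 1 does not terminate and case (a) of Theorem 2.1 holds.*

**Proof:** Let $G$ be the map $z_i\mapsto z_{i+1}$ on the unit sphere. It is defined and real analytic except where the Rayleigh quotient is an eigenvalue, which is a closed null set.

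If $G(z)=z'$, then $z$ is a positive multiple of $(K-\theta M)z'$ with $\theta=\theta(z)$, and so

$$z'^T(K-\theta M)^3z'=0.$$

This is a cubic equation for $\theta$ with nonzero leading coefficient. Thus every point has at most three preimages. By the constant rank theorem the Jacobian determinant of $G$ cannot vanish on an open set, and by analyticity it vanishes only on a null set. It follows that preimages of null sets under $G$ are null. In particular, termination occurs only on a null set.

Fix one of the finitely many possible pairs $(\bar\theta,\bar\alpha)$, with $B$ and $\mathcal C$ as in (18). For $\eta>0$ let $\Omega$ be the Borel set of those $z_0$ for which the distance from $(z_i,z_{i+1})$ to $\mathcal C$ is at most $\eta$ for all $i\ge0$ and tends to zero. Every orbit in case (b) eventually enters one of these sets. So it suffices to prove that $\Omega$ is null for small $\eta$.

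Let $\Pi$ be the spectral projector of $B$ for the interval $(-\bar\alpha,\bar\alpha)$, and choose $\gamma\in(1,2)$ with $\|B\Pi\|\le\bar\alpha/\gamma$. For two orbits $z_i,\tilde z_i$ starting in $\Omega$ put

$$\Delta_i=\tilde z_i-z_i,\qquad \vartheta_i=\theta(\tilde z_i)-\theta(z_i),\qquad U_i=L|\vartheta_i|+\|\Pi\Delta_i\|,\qquad W_i=\|(I-\Pi)\Delta_i\|.$$

The constant $L$ is chosen below, independently of $\eta$. For $(e,e')\in\mathcal C$ we have $\theta(e)=\bar\theta$ and $\Pi e=0$. Hence $U_i=O(\eta)$ and $U_i\to0$.

Assume that $W_i\le U_i$ for some $i$. Then $\Delta_i=O(\eta)$, and $\Delta_{i+1}=B\Delta_i/\bar\alpha+O(\eta)=O(\eta)$. So both pairs of consecutive iterates lie within $O(\eta)$ of the same $(e,e')\in\mathcal C$.

Write $m=e^TMe$ and $m'=e'^TMe'$, and let $\simeq$ denote equality up to $O(\eta)(\|\Delta_i\|+\|\Delta_{i+1}\|)$. The iterates are unit vectors and $\nabla\theta(e)=2Be/m$, with a similar formula at $e'$. Therefore

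$$e^T\Delta_i\simeq0,\qquad e'^T\Delta_{i+1}\simeq0,\qquad m\vartheta_i\simeq2\bar\alpha\,e'^T\Delta_i,\qquad m'\vartheta_{i+1}\simeq2\bar\alpha\,e^T\Delta_{i+1}.$$

Note that $\alpha_i=z_i^TB_iz_{i+1}$ is a smooth function of $(z_i,z_{i+1})$. Subtracting the two instances of (7) gives

$$B\Delta_{i+1}\simeq\bar\alpha\Delta_i+(\tilde\alpha_i-\alpha_i)e+\vartheta_iMe'. \tag{19}$$

The inner products of (19) with $e$ and $e'$ yield

$$\tilde\alpha_i-\alpha_i\simeq-\vartheta_i\,e^TMe',\qquad \vartheta_{i+1}\simeq(2+m/m')\,\vartheta_i.$$

Now apply $\Pi$ and $I-\Pi$ to (19). Up to errors of the same size,

$$|\vartheta_{i+1}|\ge2|\vartheta_i|,\qquad \|\Pi\Delta_{i+1}\|\ge\gamma\|\Pi\Delta_i\|-C|\vartheta_i|,\qquad W_{i+1}\le W_i+C|\vartheta_i|,$$

with $C$ independent of $L$ and $\eta$. Choose $L$ so that $2L-C\ge\gamma L$, $\;1+C/L<\gamma$ and $L\bar\alpha\ge2$. Then

$$U_{i+1}\ge\gamma U_i-\mathcal E,\qquad W_{i+1}\le(1+C/L)U_i+\mathcal E,\qquad \mathcal E=O(\eta)\big(U_i+\max\{U_{i+1},W_{i+1}\}\big).$$

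For small $\eta$ these inequalities exclude $W_{i+1}>U_{i+1}$, and they then give $U_{i+1}\ge U_i$.

Consequently, if $W_0\le U_0$, the sequence $U_i$ is nondecreasing and tends to zero, so that $\Delta_0=0$. Distinct points $z,\tilde z\in\Omega$ therefore have $U_0<W_0$, and hence

$$L\,|\theta(\tilde z)-\theta(z)|<\|\tilde z-z\|.$$

At $z\in\Omega$ the gradient of $\theta$ is tangent to the sphere and has norm at least $\frac43\bar\alpha-O(\eta)\ge2/L$. So, near each of its points, $\Omega$ misses an open cone about the gradient direction. It has no Lebesgue density point and is therefore null. $\square$

## 3 The Smallest Eigenvalue and Preconditioned MINRES

We now drop (4) and (5), and ask when the limit is a prescribed eigenvalue. Assume that $\lambda_1<\lambda_2$, and let $\mu_1(\sigma)\le\dots\le\mu_n(\sigma)$ be the eigenvalues of

$$B(\sigma)=P_1^{-1}(A-\sigma I)P_1^{-T}.$$

This auxiliary eigenvalue problem also underlies the preconditioned Lanczos method [13, 8]. Each $\mu_j$ is continuous and strictly decreasing, and $\mu_j(\lambda_j)=0$ by Sylvester's law of inertia. Hence there is a unique $\sigma_*$ with

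$$\mu_1(\sigma_*)+\mu_2(\sigma_*)=0, \tag{20}$$

and $\lambda_1<\sigma_*<\lambda_2$.

**Theorem 3.1** *Let $A$ be real symmetric with $\lambda_1<\lambda_2$, and let $P$ be any symmetric positive definite matrix. In Algorithm 1 let $y^{(i)}$ be the result of $k_i\ge2$ steps of MINRES with preconditioner $P$ and zero initial guess, where the $k_i$ are arbitrary.*

*(a) If $\rho_0<\sigma_*$, then $\rho_i$ decreases strictly, and either reaches $\lambda_1$ or converges to it.*

*(b) There is an $x^{(0)}$ for which $\rho_i=\sigma_*$ for all $i$, whatever the $k_i$.*

**Proof:** Let $\lambda_1<\rho_i<\sigma_*$, and put $B=B(\rho_i)$, $\mu_j=\mu_j(\rho_i)$ and $z=P_1^Tx^{(i)}$. Then

$$z^TBz=0,\qquad \mu_1<0<|\mu_1|<\mu_2 ,$$

and $\tilde y=P_1^Ty^{(i)}$ is obtained from $k=k_i$ steps of MINRES for $B\tilde y=z$. Let $\mathcal K_j$ be the Krylov spaces of $B$ and $z$, and let $m\ge2$ be their maximal dimension.

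For $2\le j\le m$ let $\nu_1<\dots<\nu_j$ be the Ritz values of $B$ on $\mathcal K_j$. Let $\pi_l$ be the squared components of $z$ along the corresponding Ritz vectors. Then

$$\sum_l\pi_l\nu_l=0,\qquad \sum_l\pi_l\nu_l^2=\|Bz\|^2\ge\mu_1^2 .$$

So $\nu_1<0$, and interlacing gives $\nu_1\ge\mu_1$ and $\nu_2\ge\mu_2$. It follows that

$$|\nu_1|\ge\pi_1|\nu_1|=\sum_{l\ge2}\pi_l\nu_l=\tfrac12\sum_l\pi_l|\nu_l|\ge\frac{\mu_1^2}{2\|B\|}=:\delta .$$

Thus the Galerkin solution $y_j\in\mathcal K_j$ exists, $\|y_j\|\le1/\delta$, and

$$z^Ty_j=\sum_l\frac{\pi_l}{\nu_l}=-\sum_{l\ge2}\pi_l\nu_l\big(\nu_1^{-2}-\nu_l^{-2}\big)\le-\delta\big(\mu_1^{-2}-\mu_2^{-2}\big). \tag{21}$$

Next we show that $\tilde y=\sum_{j\ge2}\zeta_jy_j$ with $\zeta_j\ge0$, not all zero. This is a form of the standard relation between minimal residual and Galerkin iterates [10, 4]. For $k\ge m$ we have $\tilde y=y_m$. For $k<m$ put $q_j=z-By_j$. The vectors $z,Bz,q_2,\dots,q_k$ are nonzero multiples of the first $k+1$ Lanczos vectors, and so $z,y_2,\dots,y_k$ is a basis of $\mathcal K_k$. The residual of $\zeta_1z+\sum_{j=2}^k\zeta_jy_j$ is the orthogonal sum

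$$\Big(1-\sum_{j=2}^k\zeta_j\Big)z-\zeta_1Bz+\sum_{j=2}^k\zeta_jq_j .$$

Its norm is least when $\zeta_1=0$ and $\zeta_j=\|q_j\|^{-2}/(1+\sum_{l=2}^k\|q_l\|^{-2})>0$, as required.

The Galerkin condition gives $y_j^TBy_l=z^Ty_{\min(j,l)}$. Since $\|\tilde y\|\le\delta^{-1}\sum_j\zeta_j$, the bound (21) implies

$$\rho_{i+1}-\rho_i=\frac{\tilde y^TB\tilde y}{\|y^{(i)}\|^2}\le-\lambda_{\min}(P)\,\delta^3\big(\mu_1^{-2}-\mu_2^{-2}\big).$$

The right hand side is a continuous negative function of $\rho_i\in(\lambda_1,\sigma_*)$. This proves (a).

For (b), start from one member of a bisector pair at $\sigma_*$, which exists by (20). Then $m=2$, so each solve is exact and the iterates alternate. $\square$

The restriction $k_i\ge2$ is harmless, because one step of MINRES returns the zero vector here. So below $\sigma_*$ convergence does not depend on the stopping condition. In particular it holds for both of the conditions compared in [3, §4].

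**Example 3.1** *Let $A$ be positive definite with $\gamma_LP\le A\le\gamma_UP$, where $\gamma_L>0$, and put $\kappa=\gamma_U/\gamma_L$. For $\lambda_1<\sigma<\lambda_2$ the minimax principle gives $\mu_1(\sigma)\ge\gamma_U(1-\sigma/\lambda_1)$ and $\mu_2(\sigma)\ge\gamma_L(1-\sigma/\lambda_2)$. Hence*

$$\sigma_*\ge\frac{(\kappa+1)\lambda_1\lambda_2}{\lambda_1+\kappa\lambda_2}.$$

*Equality holds if $P=A/\gamma_U$ on the first eigenvector and $P=A/\gamma_L$ on its orthogonal complement. For $P=A$ the threshold is the harmonic mean of $\lambda_1$ and $\lambda_2$, while for $P=I$ equation (20) gives the arithmetic mean. This quantifies the reduction observed in [3, Example 2.4].*

## 4 Attracting Cycles

Theorem 3.1 holds for every $P$, and one might hope that the same is true of Theorem 2.2. In two dimensions it is.

**Example 4.1** *Let $A=\operatorname{diag}(\lambda_1,\lambda_2)$ and $P=(p_{jk})$. In the coordinate $u=\sqrt{p_{22}/p_{11}}\;x_2/x_1$ an exact step is*

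$$u\mapsto-u^2\,\frac{u+\gamma}{1+\gamma u},\qquad \gamma=\frac{p_{12}}{\sqrt{p_{11}p_{22}}}\in(-1,1).$$

*The fraction has modulus less than $1$ for $|u|<1$ and greater than $1$ for $|u|>1$. So every start with $|u|\ne1$ leads to an eigenvector.*

The situation changes as soon as there is a third eigenvalue. We regard the exact iteration as a map on lines and write $[x]$ for the line spanned by $x$.

**Theorem 4.1** *Let $A$ be any real symmetric matrix with at least three distinct eigenvalues. There is a nonempty open set of symmetric positive definite $P$ for which Algorithm 1 with exact solves has an attracting orbit of period three on which $\varrho$ is not constant. For each such $P$ the sequence $\rho_i$ fails to converge for an open set of starting vectors, and this persists under small symmetric perturbations of $A$.*

**Proof:** We construct an orbit with all multipliers inside the unit circle for a semidefinite matrix $P=bb^T+\varepsilon cc^T$. The iteration map will be smooth in $(A,P,x)$ near this orbit. The orbit then persists for all nearby symmetric $A$ and $P$, which include an open set of positive definite $P$.

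In this proof $\lambda_1<\lambda_2<\lambda_3$ denote the three smallest distinct eigenvalues. Let $v_1,v_2,v_3$ be corresponding unit eigenvectors and let $\mathcal V$ be their span. For a vector $b\neq0$ put

$$\phi(\sigma)=b^T(A-\sigma I)^{-1}b,\qquad N(\sigma)=\varrho\big((A-\sigma I)^{-1}b\big)=\sigma+\phi(\sigma)/\phi'(\sigma).$$

*Step 1: the vector $b$.* Fix $\sigma_0\in(\lambda_1,\lambda_2)$, write $D=A-\sigma_0I$, and take $\sigma_1>\lambda_2$ close to $\lambda_2$. The numbers $o_j=(\lambda_j-\sigma_0)^2/(\lambda_j-\sigma_1)^2$ then satisfy $o_1<1<o_3<o_2$. Define $t\in(0,1)$ by $(1-t)o_1+to_2=o_3$, and set

$$x_1=\sum_{j=1}^3\xi_jv_j,\qquad \xi_1^2=\frac{1-t}{\sigma_1-\lambda_1},\qquad \xi_2^2=\frac{t}{\sigma_1-\lambda_2},\qquad \xi_3^2=\frac1{\lambda_3-\sigma_1},$$

$$b=Dx_1,\qquad x_2=(A-\sigma_1I)^{-1}b .$$

By construction $\varrho(x_1)=\sigma_1$ and $\phi(\sigma_1)=0$. Hence

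$$N(\sigma_0)=N(\sigma_1)=\sigma_1,\qquad b^Tx_2=0,\qquad \phi(\sigma_0)=(\sigma_1-\sigma_0)\|x_1\|^2\ne0. \tag{22}$$

Differentiation gives

$$\tfrac12\|x_1\|^4N'(\sigma_0)=\|x_1\|^4-(x_1^TDx_1)(x_1^TD^{-1}x_1).$$

As $\sigma_1\downarrow\lambda_2$ we have $t=O((\sigma_1-\lambda_2)^2)$. So $\xi_2\to0$, while $\xi_1^2$ and $\xi_3^2$ have positive limits. With these limiting values the right hand side equals

$$\frac{\xi_1^2\xi_3^2(\lambda_3-\lambda_1)^2}{(\sigma_0-\lambda_1)(\lambda_3-\sigma_0)}>0 .$$

We fix $\sigma_1$ so close to $\lambda_2$ that $N'(\sigma_0)>0$.

*Step 2: the starting vector.* On $\mathcal V$ the form of $D$ has signature $(-,+,+)$, and $x_2^TDx_2=(\sigma_1-\sigma_0)\|x_2\|^2>0$. So the plane $\{x\in\mathcal V:x^TDx_2=0\}$ has signature $(-,+)$, and it is spanned by two vectors with $x^TDx=0$. If both were orthogonal to $b$, then $b$ would be parallel to $Dx_2=b+(\sigma_1-\sigma_0)x_2$, which contradicts $b^Tx_2=0$. Hence there is an $x_0$ with

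$$\varrho(x_0)=\sigma_0,\qquad x_2^TDx_0=0,\qquad b^Tx_0\ne0 .$$

At $x_0$ the gradients of $\varrho(x)$ and of $x_2^T(A-\varrho(x)I)x$ span the same plane as the independent vectors $Dx_0$ and $Dx_2$. So there is a smooth family $x=x(\sigma,\psi)$ with $x(\sigma_0,0)=x_0$ and

$$\varrho(x)=\sigma,\qquad x_2^T(A-\sigma I)x=\psi. \tag{23}$$

*Step 3: a family of cycles.* For $\sigma'$ near $\sigma_1$ put

$$c=(A-\sigma'I)x,\qquad P=bb^T+\varepsilon cc^T,\qquad H(w)=(A-\varrho(w)I)^{-1}Pw,\qquad y=H(H(x)).$$

The vector $y$ is smooth in $(\sigma,\sigma',\psi,\varepsilon)$ near $(\sigma_0,\sigma_1,0,0)$. At $\varepsilon=0$,

$$y=(b^Tx)\,\phi(\sigma)\,(A-N(\sigma)I)^{-1}b .$$

Consider the equations

$$b^Ty=0,\qquad \varrho(y)-\sigma'=0. \tag{24}$$

At $\varepsilon=0$ they read $(b^Tx)\phi(\sigma)\phi(N(\sigma))=0$ and $N(N(\sigma))-\sigma'=0$. By (22) they are solved by $(\sigma,\sigma')=(\sigma_0,\sigma_1)$ for every small $\psi$. The Jacobian with respect to $(\sigma,\sigma')$ is triangular there, with nonzero diagonal entries $(b^Tx)\phi(\sigma_0)\phi'(\sigma_1)N'(\sigma_0)$ and $-1$. Thus (24) defines $\sigma$ and $\sigma'$ as smooth functions of $(\psi,\varepsilon)$ near $(0,0)$.

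At $\varepsilon=0$ the vector $y$ is a nonzero multiple of $x_2$, and $c^Tx_2=b^Tx\ne0$. So $c^Ty\neq0$ for all small $(\psi,\varepsilon)$. By (24),

$$H(y)=\varepsilon\,(c^Ty)\,x .$$

For small $\varepsilon>0$ the lines $[x],[H(x)],[y]$ therefore form an orbit of period three, with Rayleigh quotients near $\sigma_0,\sigma_1,\sigma_1$.

*Step 4: the multipliers.* Fix charts near $[x_0],[x_1],[x_2]$. Let $J_0,J_1,J_2$ be the Jacobian matrices of the three steps, with $P$ held fixed, and put $J=J_2J_1J_0$. We write $\|\wedge^2J\|$ for the product of the two largest singular values of $J$, and recall that this quantity is submultiplicative.

The matrices $J_0$ and $J_1$ are smooth in $(\psi,\varepsilon)$. At $\varepsilon=0$ both steps have the form $[w]\mapsto[(A-\varrho(w)I)^{-1}b]$, which has rank at most one. So $\|\wedge^2J_0\|$ and $\|\wedge^2J_1\|$ are $O(\varepsilon)$.

For the third step, $\varepsilon^{-1}H$ takes the value $(c^Ty)x$ at $y$. Because $b^Ty=0$, its derivative there is

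$$\varepsilon^{-1}(A-\sigma'I)^{-1}bb^T+O(1). \tag{25}$$

So $J_2$ is $\varepsilon^{-1}$ times a bounded matrix of rank at most one, plus a bounded matrix. Hence $\|\wedge^2J_2\|=O(\varepsilon^{-1})$ and, uniformly for small $\psi$,

$$\|\wedge^2J\|=O(\varepsilon). \tag{26}$$

Only the rank one term in (25) contributes to the limit of $\varepsilon\operatorname{tr}J$. At $\varepsilon=0$ this term is $x_2b^T$. Its contribution is found by perturbing $x$ in the direction $x_2/(c^Ty)$, following the first two steps, and applying $b^T$. Write $y=\ell x_2$, so that $c^Ty=\ell\,b^Tx$. Using $\phi(\sigma_1)=0$ and (23), we obtain

$$\lim_{\varepsilon\to0}\varepsilon\operatorname{tr}J=\frac1{b^Tx}\,\frac{d}{dh}\,\phi\big(N(\varrho(x+hx_2))\big)\Big|_{h=0}=\frac{2\phi'(\sigma_1)N'(\sigma_0)}{\|x\|^2\,b^Tx}\;\psi .$$

Fix a small $\psi_0>0$. For all small $\varepsilon>0$ the trace has opposite signs at $\psi=\pm\psi_0$, and so it vanishes at some intermediate $\psi$.

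For this $\psi$ let $\kappa_1,\dots,\kappa_{n-1}$ be the eigenvalues of $J$, in order of decreasing modulus. Their sum is zero, so $|\kappa_1|\le(n-2)|\kappa_2|$. By (26),

$$|\kappa_1|^2\le(n-2)\,|\kappa_1\kappa_2|\le(n-2)\,\|\wedge^2J\|=O(\varepsilon).$$

For small $\varepsilon$ all multipliers therefore lie inside the unit circle. $\square$

Consider the numbers $\kappa$ for which Theorem 2.2 remains true, for all $n$ and all $A$, when the condition number $3$ in (4) is replaced by $\kappa$. Theorems 2.2 and 4.1 show that their supremum is finite and at least $3$. Its exact value remains open.
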